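\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\title{A short proof that stable fixed points of threshold-linear networks can be nested}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
A fixed point of a threshold-linear network (TLN) is \emph{minimal} when its support properly contains the support of no other fixed point. Geneson (2025) disproved the conjecture that stability forces minimality. He constructed competitive TLNs with nested stable supports of any positive sizes $i<j-1$, and others with arbitrarily long chains of stable supports. His proof checks a 3-neuron network with the Routh--Hurwitz criterion and then enlarges it in two different ways. We obtain all of these results from one explicit weight matrix, whose stability is read off from the signs of the coefficients of a quadratic. The same argument proves more: for every nonempty $S\subseteq\{1,\dots,n\}$ without two consecutive integers, some competitive TLN on $n$ neurons has a stable fixed point on $\{1,\dots,m\}$ for each $m\in S$. The condition on $S$ is necessary.
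\end{abstract}

\section{Introduction}
Threshold-linear networks (TLNs) model a population of neurons whose firing rates respond to rectified linear inputs. Their stable fixed points are interpreted as stored memories, each recorded by its support, the set of neurons that fire. Can one such pattern lie inside another? For symmetric weights with zero diagonal, Curto and Morrison \cite{cm} proved that it cannot. Curto et al \cite{cgm0} conjectured that, even without symmetry, the support of a stable fixed point never properly contains another fixed point support.

Geneson \cite{g} refuted this conjecture with a competitive TLN on 3 neurons, and proved that 2 neurons are too few. He then realized every pair of positive sizes $i<j-1$ by nested stable supports, and built chains of stable supports of every length. The argument has several stages. The example is verified by solving a linear system, expanding a characteristic polynomial and applying the cubic Routh--Hurwitz criterion. A theorem on copying neurons gives the pairs, a Kronecker product gives the chains, and a perturbation argument makes all connections strictly inhibitory. We know of no other proof of these results.

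This note replaces the four stages by a single calculation. We take the weight matrix to be a scalar matrix minus a matrix whose columns are arithmetic progressions. The fixed points are then positive parts of arithmetic progressions, and both their existence and their stability follow from the identity $z_s-2z_{s+1}+z_{s+2}=0$ for a progression $z$. No base example is needed. The calculation also lets us prescribe all the sizes in a chain at once, with the fewest possible neurons. For instance, a chain of length $k\ge2$ takes $2k-1$ neurons, compared with $3k-3$ in \cite{g}.

Nested stable states were known earlier in related models: see Zeeman \cite{z} for replicator dynamics, and Hong and Pego \cite{hp} for Lotka--Volterra systems. Our matrix is a deformation of the weight matrix of a clique in a combinatorial TLN \cite{cgm, cgm0}. Using low-rank connectivity to reduce a network to a few dimensions is a standard idea \cite{mo, pals}; what we add is the particular matrix. The obstruction to consecutive sizes is due to Curto et al \cite{cgm}, and we reprove it so that the note is self-contained.

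In Section~\ref{sec:prelim}, we fix notation. In Section~\ref{sec:example}, we illustrate the idea on 3 neurons. In Section~\ref{sec:two}, we rule out consecutive sizes, which settles the case of 2 neurons. In Section~\ref{sec:chains}, we give the construction and its proof, which depend only on Section~\ref{sec:prelim}. We treat small changes of the weights in Section~\ref{sec:robust}, and we end with a question in Section~\ref{sec:conclusion}.

\section{Preliminaries: Fixed Points and Stability}\label{sec:prelim}
Write $[n]=\{1,\dots,n\}$, let $\one$ be the all-ones vector, and let $e_1,e_2,\dots$ be the standard basis vectors. A subscript $\sigma\subseteq[n]$ restricts a vector, or both indices of a matrix, to $\sigma$. An \emph{arithmetic progression} is a vector with entries $z_j=\alpha+\beta j$.

The TLN $(W,b)$ with weights $W\in\mathbb{R}^{n\times n}$ and bias $b\in\mathbb{R}^n$ is the system
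\[
\dot x=-x+[Wx+b]_+,
\]
where $[\cdot]_+$ takes the positive part of each coordinate. It is \emph{competitive} if $b_i\ge0$, $W_{ii}=0$ and $W_{ij}\le0$ for all $i,j$. It is \emph{strictly competitive} if, in addition, $W_{ij}<0$ for $i\ne j$.

Throughout, $A=I-W$. Reading the equation $x=[Wx+b]_+$ one coordinate at a time, we see that a vector $x\ge0$ with support $\sigma=\{i:x_i>0\}$ is a fixed point exactly when it satisfies the following.
\begin{itemize}
\item \textbf{On-neuron equations:} $(Ax)_i=b_i$ for $i\in\sigma$.
\item \textbf{Off-neuron inequalities:} $(Ax)_i\ge b_i$ for $i\notin\sigma$.
\end{itemize}
As in \cite{g}, the fixed point is \textbf{stable} if every eigenvalue of $A_\sigma$ has positive real part, and we then call $\sigma$ a \emph{stable support}. It is \textbf{non-minimal} if a proper subset of $\sigma$ supports a fixed point, whether stable or not.

Our only stability test is that the roots of $t^2-at+a'$ have positive real parts when $a,a'>0$. Indeed, real roots have positive sum and product, and non-real roots have real part $a/2$.

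\section{Example: Nested Stable Supports on 3 Neurons}\label{sec:example}
We begin with the smallest nested pair that our construction produces. Let $b=\one$ and
\[
W=-\frac1{10}\begin{bmatrix}0&13&1\\11&0&5\\13&5&0\end{bmatrix},
\qquad\text{so that}\qquad
A=\frac1{10}I+\frac1{10}\begin{bmatrix}9&13&1\\11&9&5\\13&5&9\end{bmatrix}.
\]
The first column of $A$ is $(1,\frac{11}{10},\frac{13}{10})^T$, so $e_1$ is a fixed point. It is stable because $A_{\{1\}}=(1)$.

The columns of the last displayed matrix are arithmetic progressions, so $A$ preserves the plane of progressions. In the basis formed by $u=(5,3,1)^T$ and $\one$, we have
\[
Au=9\cdot\one,\qquad A\one=\tfrac{29}{10}\one-\tfrac1{10}u.
\]
The first equation says that $u/9$ is a fixed point. On this plane $A$ has trace $\frac{29}{10}>0$ and determinant $\frac9{10}>0$, and its remaining eigenvalue is $3-\frac{29}{10}>0$. Thus $\{1\}\subsetneq\{1,2,3\}$ are both stable supports.

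\section{Consecutive sizes and networks on two neurons}\label{sec:two}
The sizes in this example differ by two, and a smaller gap is impossible. For nondegenerate competitive networks, this is \cite[Corollary 2.19 of the arXiv version]{cgm}. Our proof, like the one there, uses Cramer's rule.

\begin{proposition}\label{prop:gap}
No TLN has stable supports $\tau$ and $\sigma=\tau\cup\{k\}$ with $k\notin\tau$.
\end{proposition}

\begin{proof}
Suppose that $x$ and $x'$ are stable fixed points on $\tau$ and $\sigma$. The fixed point conditions give $A_\sigma(x'-x)_\sigma=he_k$, where $h=b_k-(Ax)_k\le0$. Since $x_k=0$, Cramer's rule yields
\[
x'_k\det A_\sigma=h\det A_\tau.
\]
By stability both determinants are positive (an empty determinant is $1$). This contradicts $x'_k>0$.
\end{proof}

In a competitive TLN, the empty set never belongs to a nested pair of fixed point supports. Indeed, if $0$ is a fixed point then $b=0$, and every fixed point satisfies $x=[Wx]_+=0$.

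\begin{corollary}\label{cor:two}
In a competitive TLN on 2 neurons, every stable fixed point is minimal.
\end{corollary}

\begin{proof}
A nested pair of supports must be $\{i\}\subsetneq\{1,2\}$. The smaller one is stable since $A_{\{i\}}=(1)$, so the larger one is not, by Proposition~\ref{prop:gap}.
\end{proof}

\section{Chains of nested stable fixed points with prescribed sizes}\label{sec:chains}
We now show that every set of sizes allowed by Proposition~\ref{prop:gap} occurs. Let $S\subseteq[n]$ be a nonempty set with no two consecutive integers, and put
\[
v=\sum_{s\in S}(e_s-2e_{s+1}+e_{s+2})\in\mathbb{R}^{n+2}.
\]
Define $n\times n$ matrices $M$ and $W$ by
\begin{equation}\label{eq:W}
M_{ij}=1-\eps+2\eps(i-j)v_j,\qquad W=(1-\eps)I-M,
\end{equation}
where $\eps>0$ is small enough that every entry of $M$ is positive. (Since $|v_j|\le2$, one can take $\eps=1/(4n-2)$.) Then $W_{ii}=0$ and $W_{ij}<0$ for $i\ne j$, so $(W,\one)$ is strictly competitive. Note that $A=\eps I+M$.

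\begin{theorem}\label{thm:main}
Let $S\subseteq[n]$ be nonempty with no two consecutive integers, and let $W$ be as above. For every $m\in S$, the TLN $(W,\one)$ has a stable fixed point with support $[m]$, and its off-neuron inequalities are strict.
\end{theorem}

\begin{proof}
Fix $m\in S$. Every arithmetic progression $z$ satisfies
\[
\sum_{j\le m}v_jz_j=z_m.
\]
Indeed, each $s<m$ in $S$ has $s+2\le m$ and contributes $z_s-2z_{s+1}+z_{s+2}=0$, while $s=m$ contributes $z_m$, and larger $s$ contribute nothing. By \eqref{eq:W}, the sum $\sum_{j\le m}M_{ij}z_j$ is therefore an affine function of $i$ with slope $2\eps z_m$.

Let $y_i=m+\frac12-i$. This progression has slope $-1$ and $y_m=\frac12$; it is positive for $i\le m$ and negative for $i>m$. Taking $z=y$ and $z=\one$, we obtain constants $c$ and $d$ such that
\begin{equation}\label{eq:key}
\sum_{j\le m}M_{ij}y_j=c-\eps y_i,\qquad \sum_{j\le m}M_{ij}=d-2\eps y_i\qquad\text{for all }i\in[n].
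\end{equation}
Both sums are positive, so setting $i=m$ shows that $c,d>0$.

The vector $x=[y]_+/c$ has support $[m]$. By the first identity in \eqref{eq:key}, we have $(Ax)_i=1$ for $i\le m$ and $(Ax)_i=1-\eps y_i/c>1$ for $i>m$. Hence $x$ is a fixed point with strict off-neuron inequalities.

For stability, restrict $y$ and $\one$ to $[m]$, and let $B=A_{[m]}$. Then \eqref{eq:key} reads
\[
By=c\one,\qquad B\one=(d+\eps)\one-2\eps y.
\]
With $p(t)=t^2-(d+\eps)t+2\eps c$, this gives $p(B)y=0$, and hence $p(B)\one=Bp(B)y/c=0$. Each column of $B-\eps I=M_{[m]}$ is an arithmetic progression, so it is a linear combination of $y$ and $\one$. Thus $p(B)(B-\eps I)=0$, and every eigenvalue of $B$ is either $\eps$ or a root of $p$. Since $c,d,\eps>0$, all of these have positive real part.
\end{proof}

The existence results of \cite{g} are now three choices of $S$.

\begin{corollary}\label{cor:all}
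For each of the following properties, some strictly competitive TLN with bias $\one$ has that property.
\begin{enumerate}
\item It has 3 neurons and a stable support that properly contains another stable support.
\item Given positive integers $i<j-1$, it has $j$ neurons and stable supports $\tau\subsetneq\sigma$ with $|\tau|=i$ and $|\sigma|=j$.
\item Given $k\ge2$, it has $2k-1$ neurons and stable supports $\tau_1\subsetneq\dots\subsetneq\tau_k$.
\end{enumerate}
In each case, no competitive TLN with fewer neurons has such supports.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $n=\max S$ to $S=\{1,3\}$, $S=\{i,j\}$ and $S=\{1,3,\dots,2k-1\}$. The lower bound in (2) is immediate. For (1) and (3), the members of a chain are nonempty, and by Proposition~\ref{prop:gap} their sizes grow by at least two at each step.
\end{proof}

The network of Section~\ref{sec:example} is the case $n=3$, $S=\{1,3\}$, $\eps=\frac1{10}$.

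\section{Robustness of the chains}\label{sec:robust}
It was also shown in \cite{g} that stable non-minimal fixed points occur for an open set of weights on any $n\ge3$ neurons. This is the case $S=\{1,n\}$ of the next statement. Following \cite{cgm}, we call $(W,\one)$ \emph{nondegenerate} if every $A_\sigma$ is nonsingular and remains so when any one column is replaced by $\one$.

\begin{corollary}\label{cor:open}
Let $S\subseteq[n]$ be nonempty with no two consecutive integers. Among the $n\times n$ matrices with zero diagonal, there is a nonempty open set of $W$ for which $(W,\one)$ is strictly competitive and $[m]$ is a stable support for all $m\in S$. Some of these networks are nondegenerate.
\end{corollary}

\begin{proof}
Near the matrix \eqref{eq:W}, the eigenvalues of $A_{[m]}$ and the vector $A_{[m]}^{-1}\one$ vary continuously with $W$ for each $m\in S$. The finitely many inequalities that we need are strict at \eqref{eq:W}, so they hold nearby. Each determinant in the definition of nondegeneracy is a polynomial in the off-diagonal weights that equals $1$ at $W=0$. The product of these polynomials therefore cannot vanish on a nonempty open set.
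\end{proof}

\section{Conclusion}\label{sec:conclusion}
The matrix \eqref{eq:W} accounts at once for the counterexample to the minimality conjecture, the nested pairs of all admissible sizes, and the chains of unbounded length. Together, Theorem~\ref{thm:main} and Proposition~\ref{prop:gap} show that a nonempty set $S\subseteq[n]$ is the set of sizes of a chain of stable supports in some competitive TLN on $n$ neurons if and only if it has no two consecutive elements.

Geneson \cite{g} proposed studying the poset of stable supports under inclusion. Our results determine its maximum height: over all competitive TLNs on $n$ neurons, the longest chain has exactly $\lceil n/2\rceil$ members. We have not addressed posets that branch, and it would be interesting to know which of them arise when the matrix $M$, which has rank at most two, is replaced by one of higher rank.

\end{document}
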